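# The tail of the Wilks limit for a log-concave mode, and the efficiency of the likelihood ratio interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doss and Wellner showed that the likelihood ratio statistic for the mode of a log-concave density has a universal null limit $\mathbb D$. The resulting confidence interval needs no estimate of the curvature at the mode. We ask what this convenience costs in length. We prove that $\Pr(\mathbb D>x)=\exp\{-(1+o(1))x/(2\kappa)\}$, where $\kappa=0.283\ldots$ is an algebraic number determined by a pair of coupled obstacle problems. At high confidence levels the likelihood ratio interval is therefore *shorter* than the oracle interval that uses the true curvature, by the factor $\kappa^{1/5}\approx0.777$. The cost lies in coverage: along suitable contiguous sequences, a nominal error probability $\alpha$ becomes at least $\alpha^{\kappa+o(1)}$. We also show that $2\mathbb D$ does not have the Banerjee–Wellner distribution, although the two are close in simulations.

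*AMS classification:* 62G07, 62G15, 62G20, 60F10.
*Keywords:* mode, log-concave, likelihood ratio, large deviations, obstacle problem, superefficiency.

## 1. Introduction and overview: how large is $\mathbb D$?

We observe i.i.d. $X_1,\dots,X_n$ with log-concave density $f_0=e^{\varphi_0}$ and mode $m=M(f_0)$. The following is in force throughout.

**Assumption 1.** The function $\varphi_0$ is twice continuously differentiable near $m$, and $\omega\equiv-\varphi_0''(m)/2>0$.

Let $\hat f_n=e^{\hat\varphi_n}$ be the log-concave maximum likelihood estimator (MLE), and put $r_n=(nf_0(m)\omega^2)^{-1/5}$. Balabdaoui, Rufibach and Wellner [1] proved that $(M(\hat f_n)-m)/r_n\to_d\mathbb M$ for a universal random variable $\mathbb M$. If $q_\alpha$ is the upper $\alpha$-quantile of $|\mathbb M|$, an oracle who knows $r_n$ can report
$$I_{n,\alpha}=[M(\hat f_n)-q_\alpha r_n,\ M(\hat f_n)+q_\alpha r_n].$$

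Doss and Wellner [6] removed the need for the oracle. Let $\lambda_n(m')$ be the ratio of the maximal likelihood over all log-concave densities to that over those with mode $m'$. Their Theorem 1.1 says that $2\log\lambda_n(m)\to_d\mathbb D$, where $\mathbb D$ does not depend on $f_0$. With $d_\alpha$ the upper $\alpha$-quantile of $\mathbb D$, their confidence set is
$$J_{n,\alpha}=\{m':2\log\lambda_n(m')\le d_\alpha\}.$$

How do the lengths of $I_{n,\alpha}$ and $J_{n,\alpha}$ compare? In a regular parametric model the analogous intervals are asymptotically equivalent. Here the answer for small $\alpha$ is governed by the tail of $\mathbb D$, which our main theorem determines.

**Theorem 1.1.** *Let $\kappa$ be the value of the variational problem (3.1). Then*
$$\lim_{x\to\infty}x^{-1}\log\Pr(\mathbb D>x)=-\frac1{2\kappa},$$
*and so $d_\alpha\sim2\kappa\log(1/\alpha)$ as $\alpha\to0$. The number $\kappa$ is algebraic, and $0.283<\kappa<0.284$.*

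On the logarithmic scale, $\mathbb D$ thus has the tail of $\kappa\chi_1^2$. This settles a point raised in [6, Section 5.1]. Simulations there showed $2\mathbb D$ to be close in law to the limit $\mathbb D_{\rm mono}$ found by Banerjee and Wellner [2] for monotone functions, and exact equality was left as a possibility.

**Corollary 1.2.** *The ratio $\Pr(2\mathbb D>x)/\Pr(\mathbb D_{\rm mono}>x)$ tends to zero exponentially fast. In particular the two laws differ.*

The next theorem answers the question about length.

**Theorem 1.3.** *For every $\epsilon>0$,*
$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \Pr\left(\left|\frac{|J_{n,\alpha}|}{|I_{n,\alpha}|}-\kappa^{1/5}\right|>\epsilon\right)=0 .$$

Lengths scale as $n^{-1/5}$, so the oracle needs $1/\kappa\approx3.5$ times as many observations to match the likelihood ratio interval. This gain is a form of superefficiency, and the same constant appears in its price.

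**Theorem 1.4.** *Fix $f_0$ and $\epsilon>0$. For every sufficiently small $\alpha$ there are log-concave densities $f_n$, with $f_n^{\otimes n}$ and $f_0^{\otimes n}$ mutually contiguous, such that*
$$\liminf_{n\to\infty}{\Pr}_{f_n}\big(M(f_n)\notin J_{n,\alpha}\big)\ge\alpha^{\kappa+\epsilon}.$$
*For large $n$, each $f_n$ satisfies Assumption 1, and on a fixed neighborhood of $m$ the function $(\log f_n)''$ lies between two negative constants depending only on $f_0$ and $\epsilon$.*

Section 6.1 of [6] anticipates uniform coverage over suitable subclasses. By Theorem 1.4, two-sided bounds on the curvature do not define such a subclass.

We know of no earlier tail estimate for $\mathbb D$. Deng, Han and Sen [4] proved upper tail bounds of exponential type for the pointwise limits of convex estimators, and compared several intervals for the mode by simulation. Dümbgen, Wellner and Wolff [9] obtained the constant in the law of the iterated logarithm for Grenander's estimator from a variational problem over the Cameron–Martin ball. They related it to the tail of Chernoff's distribution and asked about the convex case. We follow that general idea. Pfanzagl [11] gives general obstructions to locally uniform coverage at nonparametric rates. Cai, Chen and Zhu [3] give local moduli of continuity and superefficiency penalties for the minimizer of a convex function. The change of measure behind Theorem 1.4 is standard in that literature. What is new is that $J_{n,\alpha}$ is short enough to incur a penalty, and the exponent.

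Section 2 represents $\mathbb D$ as a continuous functional of Brownian motion, and Section 3 identifies its large deviation rate. The results above are proved in Section 4. Sections 5 and 6 give a numerical comparison and some open problems. The continuity proof is deferred to Appendix A and the evaluation of $\kappa$ to Appendix B.

### 1.1. Notation and terminology

Let $g(t)=t^2$. Write $\mathcal K$ for the finite convex functions on $\mathbb R$, and $\mathcal K_s$ for those minimized at $s$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$.

The *cut line* $\mathbb R_*$ is the disjoint union of $(-\infty,0-]$ and $[0+,\infty)$. A function on $\mathbb R_*$ may jump at the origin, and its derivative is taken on each half separately. For $\psi\in\mathcal K$ let $\mu_\psi=d\psi'$. For $\psi\in\mathcal K_0$ let $\mu^0_\psi$ be the measure on $\mathbb R_*$ that equals $d\psi'$ off the origin and has atoms $\pm\psi'(0\pm)$ at $0\pm$.

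If $R$ is Lipschitz on each half of $\mathbb R_*$ and has compact support, then
$$-\int R'\psi'=\int_{t\ne0}R\,d\psi'+R(0+)\psi'(0+)-R(0-)\psi'(0-).\tag{1.1}$$
For $\psi\in\mathcal K_0$ the right side is $\int R\,d\mu^0_\psi$.

We write $\chi_T=\chi(\cdot/T)$, where $\chi$ is smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$.

## 2. The unconstrained and constrained limit processes as functions of the noise

Let $\mathcal W$ be the Banach space of continuous $w:\mathbb R\to\mathbb R$ with $w(0)=0$ and $w(t)=o(|t|)$ at infinity, normed by $\sup_t|w(t)|/(1+|t|)$. It carries two-sided Brownian motion $W$. For $h\in L^2$ put $w_h(t)=\int_0^th$. These paths are dense in $\mathcal W$.

**Definition 2.1.** A function $\psi\in\mathcal K$ is an *unconstrained fit* for $w$ if there is a $C^1$ function $Q\ge0$ on $\mathbb R$ that vanishes on the support of $\mu_\psi$ and satisfies
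$$dQ'=(\psi-g)\,dt-dw.\tag{2.1}$$
A function $\psi\in\mathcal K_0$ is a *constrained fit* if there is a $C^1$ function $Q\ge0$ on $\mathbb R_*$, with $Q'(0-)=Q'(0+)$, that vanishes on the support of $\mu^0_\psi$ and satisfies (2.1). We call $Q$ the *multiplier*.

**Proposition 2.2.** *Each $w\in\mathcal W$ has a unique unconstrained fit $\psi_w$ and a unique constrained fit $\psi^0_w$. Both depend continuously on $w$, in the topology of locally uniform convergence. The integral*
$$D(w)=\int\{\psi_w^2-(\psi^0_w)^2\}$$
*converges absolutely and is continuous on $\mathcal W$. If $w=w_h$, the fits minimize $\|g+h-\psi\|$ over $\mathcal K$ and $\mathcal K_0$ respectively, and*
$$D(w_h)=\|g+h-\psi^0_w\|^2-\|g+h-\psi_w\|^2.\tag{2.2}$$

The limit processes of the two MLEs satisfy the conditions of [10] and [7, Theorems 4.1 and 4.2]. These give Definition 2.1 with $w=W$, after a change of sign and the Brownian rescaling that turns the drift $12t^2$ into $t^2$. We use the following known facts [1; 6, equation (1.1), Theorem 3.1B and Remark 4.1]: $\mathbb D=_dD(W)$; the variable $\mathbb M$ is distributed as the smallest minimizer of $\psi_W$; and
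$$\frac{\varphi_0(m)-\hat\varphi_n(m+r_nt)}{\omega r_n^2}\ \to_d\ \psi_W(t).\tag{2.3}$$
The convergence in (2.3) is finite-dimensional, and hence, by convexity, locally uniform.

Replacing $w$ by $c^{-3}w(c\,\cdot)$ replaces each fit $\psi$ by $c^{-2}\psi(c\,\cdot)$, and multiplies both $D(w)$ and $\|w'\|^2$ by $c^{-5}$. We call this operation *dilation*. It gives
$$D(\epsilon W)=_d\epsilon^2D(W),\qquad \psi_{x^{-5/2}W}=_dx^{-2}\psi_W(x\,\cdot).\tag{2.4}$$

Finally we recall Schilder's theorem [5, Theorem 1.3.27], applied to $(W(t),W(-t))_{t\ge0}$. For closed $A\subset\mathcal W$,
$$\limsup_{\epsilon\to0}\epsilon^2\log\Pr(\epsilon W\in A)\le-\tfrac12\inf\{\|h\|^2:w_h\in A\}.$$
For open $A$ the reverse inequality holds for the lower limit.

## 3. The variational problem

Let $\mathcal A$ consist of the $C^1$ functions $P\ge0$ on $\mathbb R_*$ such that $P(0-)=0$, $P'$ is locally absolutely continuous on $\mathbb R$, and
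$$E(P)\equiv\int\{(P'')^2+4P\}<\infty.$$
For $\psi\in\mathcal K$ let
$$B(P,\psi)=-P(0+)\psi'(0+)-\int_{t\ne0}P\,d\psi'.$$
If $P$ has compact support, this equals $\int P'\psi'=-\int P''\psi$. Define
$$\kappa=\sup\left\{\frac{2B(P,\psi)}{E(P)+\|\psi-g\|^2}\ :\ 0\ne P\in\mathcal A,\ \psi\in\mathcal K,\ \psi-g\in L^2\right\}.\tag{3.1}$$

On a unit interval of $\mathbb R_*$, the suprema of $P$ and $|P'|$ are controlled by the $L^1$ norm of $P$ and the $L^2$ norm of $P''$. Hence $P,P'\in L^2$ and $E(\chi_TP)\to E(P)$. Also $B(\chi_TP,\psi)\downarrow B(P,\psi)$. So compactly supported $P$ suffice in (3.1). For these, $B(P,\psi)=-\langle P'',\psi-g\rangle-2\int P$, which shows that $\kappa\le1$. The next lemma shows that $\kappa>0$.

**Lemma 3.1.** *Let $\psi\in\mathcal K$ have $\psi'(0+)<0$, and let $c>0$. Then $2B(\cdot,\psi)-cE(\cdot)$ has a unique maximizer $P$ in $\mathcal A$. Its support is $[-a,b]$ for some $a,b>0$. The function $\phi=\psi+cg+cP''$ belongs to $\mathcal K_0$, is affine on $[-a,0]$ and is constant on $[0,b]$. Moreover,*
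$$2B(P,\psi)=c\,\{E(P)+\|P''\|^2\}.\tag{3.2}$$

*Proof.* Put $F=\psi+cg$. The set $\mathcal K_0\cap(F+L^2)$ is closed and convex, and contains $\max(F,F(0))$. Let $\phi$ be its nearest point to $F$. Lemma A.1 gives $P\ge0$ on $\mathbb R_*$ that vanishes on the support of $\mu^0_\phi$ and satisfies $cP''=\phi-F$.

Where $P>0$, the function $\phi$ is affine, so $P^{(4)}\le-2$ as a measure. We use the following fact here and in Appendix B.

> (∗) A positive function with $P^{(4)}\le-2$ cannot exist on a half-line, nor on an interval at both ends of which $P=P'=0$.

In the first case it would tend to $-\infty$. In the second, $\int(P'')^2=\int P\,dP'''<0$.

Thus, off the origin, $\{P>0\}=(-a,0)\cup(0,b)$ for some $a,b\ge0$, and $P''(-a)=P''(b)=0$. Since $\int P''\phi=0$ and $F\notin\mathcal K_0$,
$$0<c\|P''\|^2=\int P'F'.\tag{3.3}$$
By (1.1) this forces $P(0+)>0$. So $b>0$ and $\phi$ is constant on $[0,b]$.

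Suppose that $a=0$ or $P(0-)>0$. Then $\phi$ is constant on $[-a,0]$, where $F$ decreases. Hence $P''\ge0$ there and $P'(0)\ge0$. Since $P''$ is strictly concave on $[0,b]$, it is positive on $(0,b)$, which contradicts $P'(b)=0$. Therefore $a>0$ and $P\in\mathcal A$, and (3.3) is (3.2).

For compactly supported $\tilde P\in\mathcal A$ we have $\int\tilde P''\phi\ge0$, and so
$$2B(\tilde P,\psi)-cE(\tilde P)=-2\int\tilde P''F-c\|\tilde P''\|^2\le c\|P''\|^2-c\|P''-\tilde P''\|^2.$$
The bound extends to $\mathcal A$ by truncation, and it is attained at $P$. ∎

**Proposition 3.2.** $\ \sup_{h\ne0}D(w_h)/\|h\|^2=\kappa$.

*Proof.* Fix $h$ and write $\psi_{w_h}=\psi=g+u$. If $\psi\in\mathcal K_0$, then $D(w_h)=0$. Otherwise we may assume, by reflection, that $\psi'(0+)<0$. Apply Lemma 3.1 with $c=\kappa$ and put $p=-P''$. Comparing (3.2) with (3.1) gives $\|p\|\le\|u\|$.

Now $\phi/(1+\kappa)=g+v$ lies in $\mathcal K_0$, where $v=(u-\kappa p)/(1+\kappa)$. By (2.2),
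$$\begin{aligned}D(w_h)&\le\|h-v\|^2-\|h-u\|^2\\&\le\kappa\|h\|^2+\kappa^{-1}\|u-v\|^2+\|v\|^2-\|u\|^2\\&=\kappa\|h\|^2+\frac{\kappa}{1+\kappa}\big(\|p\|^2-\|u\|^2\big)\le\kappa\|h\|^2.\end{aligned}$$

Conversely, let $P$ have compact support and let $(P,\psi)$ have quotient $c>0$ in (3.1). Put $p=-P''$, $u=\psi-g$ and $h=(u+p)/(1+c)$. Then $h\neq0$, because $\langle p,u\rangle\ge B(P,\psi)>0$. Since $\int p\phi\le0$ for every $\phi\in\mathcal K_0$, (2.2) gives
$$\begin{aligned}D(w_h)-c\|h\|^2&\ge2\int p(g+h)-\|p\|^2-\|h-u\|^2-c\|h\|^2\\&=\frac{2B(P,\psi)-c\{E(P)+\|u\|^2\}}{1+c}=0.\qquad∎\end{aligned}$$

**Proposition 3.3.** *The supremum in (3.1) is attained, with $P$ piecewise quartic and with $\psi$ equal to $g$ apart from at most three line segments. The number $\kappa$ is algebraic, and $0.283<\kappa<0.284$.*

The problem (3.1) is not concave, so the upper bound requires a global analysis. It is given in Appendix B.

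## 4. Proofs of the main results

### 4.1. Proof of Theorem 1.1

By (2.4), $\Pr(\mathbb D>x)=\Pr(D(x^{-1/2}W)>1)$. By Proposition 2.2, the set $\{D>1\}$ is open and $\{D\ge1\}$ is closed. By Proposition 3.2 and dilation, the infimum of $\|h\|^2$ over either set is $1/\kappa$. Schilder's theorem gives the limit, and Proposition 3.3 gives the rest. ∎

### 4.2. Proof of Corollary 1.2

Let $s_w$ be the slope of the greatest convex minorant of $X(t)=t^2/2+w(t)$. Form $s_w^0$ from the slopes of the minorants on the two half-lines, taking the minimum with $0$ on the left and the maximum with $0$ on the right. Put $D_1(w)=\int\{s_w^2-(s_w^0)^2\}$. Then $\mathbb D_{\rm mono}=_dD_1(W)$ by [2] and scaling.

For $w$ in a bounded subset of $\mathcal W$, every minimizer of $X(t)-st$ lies within $C(1+|s|)^{1/2}$ of $s$. The same holds on the half-line containing $s$. So $s_w$ and $s_w^0$ agree outside a fixed compact set and are uniformly bounded on it. If $w_n\to w$, the Legendre transforms converge, so the slopes converge almost everywhere. Thus $D_1$ is continuous. The map $w\mapsto c^{-2}w(c\,\cdot)$ multiplies both $D_1(w)$ and $\|w'\|^2$ by $c^{-3}$, and $D_1(\epsilon W)=_d\epsilon^2D_1(W)$.

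Take $h=5/3$ on $(-1/3,0)$, $h(t)=2(1-t)/3$ on $(0,1)$, and $h=0$ elsewhere. Both slopes equal $t$ outside $(-1/3,1)$. Inside, $s_{w_h}=1$, while $s^0_{w_h}$ is $0$ for $t<0$ and $(2+t)/3$ for $t>0$. Hence $D_1(w_h)=17/27$ and $\|h\|^2=29/27$. Schilder's lower bound yields
$$\liminf_{x\to\infty}x^{-1}\log\Pr(\mathbb D_{\rm mono}>x)\ge-29/34>-0.86.$$
The corresponding limit for $2\mathbb D$ is $-1/(4\kappa)<-0.88$. ∎

### 4.3. Proof of Theorem 1.3

Put $c_*=4(3+2\sqrt3)/135$, $t_1=-1/\sqrt3$ and $t_2=1+2/\sqrt3$. Define $\phi_*\in\mathcal K_1$ by $\phi_*(t)=\frac13+(2+\sqrt3)(t-1)_+$ on $[t_1,t_2]$ and $\phi_*=g$ elsewhere.

**Lemma 4.1.** *(a) If $\phi$ is convex on $[-3,3]$ and minimized at $1$, then $\int_{-3}^3(\phi-g)^2\ge\|\phi_*-g\|^2=c_*$.*

*(b) For each $\eta>0$ there is $h\in C_c^\infty$ with $g+h\in\mathcal K_1$, $\inf(2+h'')>0$ and $\|h\|^2\le(1+\eta)c_*$.*

*Proof.* (a) Let $R=(t-t_1)^3(\sqrt3-t)/12$ on $[t_1,1)$, let $R=(t_2-t)^3(t-1)/12$ on $(1,t_2]$, and let $R=0$ elsewhere. Then $R\ge0$, $R'(1-)=R'(1+)$ and $R''=\phi_*-g$. By (1.1), translated to $1$, we have $\int R''\phi\ge0=\int R''\phi_*$. This proves the inequality. The value $c_*$ follows by integration.

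(b) Mix $\phi_*$ with a small proportion of $\max(g,2+|t-1|)$, so that $1$ becomes the unique minimizer. Mollify the difference from $g$, and multiply it by a factor slightly less than one. The minimizer moves arbitrarily little, and a dilation returns it to $1$. ∎

**Proposition 4.2.** *As $x\to\infty$, $x^{-5}\log\Pr(|\mathbb M|>x)\to-c_*/2$.*

*Proof.* By (2.4), we need the probability that the smallest minimizer of $\psi_w$ lies outside $[-1,1]$ when $w=x^{-5/2}W$.

This event is contained in the closed set where $\psi_w$ is nonincreasing on $(-\infty,1]$ or nondecreasing on $[-1,\infty)$. For $w_h$ in that set, $\psi_{w_h}\in\mathcal K_s$ with $|s|\ge1$. Projection is a contraction, so Lemma 4.1(a) and dilation give $\|h\|^2\ge\|\psi_{w_h}-g\|^2\ge c_*$.

The event contains the open set where $\psi_w(t)<\psi_w(1)$ for some $t>1$. That set contains $w_h$ for slight dilations of the functions in Lemma 4.1(b). Schilder's theorem finishes the proof. ∎

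**Proposition 4.3.** *For each $\epsilon>0$ and either sign,*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\Pr\big(|x^{-5}\,2\log\lambda_n(m\pm xr_n)-c_*|>\epsilon\big)=0.$$

*Proof.* We treat the plus sign. Put $\ell=xr_n$, so that $nf_0(m)\omega^2\ell^5=x^5$. The *rescaled version* of a concave function $\varphi$ is $t\mapsto(\varphi_0(m)-\varphi(m+\ell t))/(\omega\ell^2)$. Let $\zeta$ be the rescaled version of $\hat\varphi_n$.

For fixed $x$, (2.3) and (2.4) give $\zeta\to_d\psi_{x^{-5/2}W}$. This limit tends to $g$ as $x\to\infty$. By a diagonal argument, it suffices to prove $x^{-5}2\log\lambda_n(m+\ell)\to_pc_*$ along any sequence of pairs $(n,x)$ with
$$x\to\infty,\qquad\ell\to0,\qquad\sup_{[-4,4]}|\zeta-g|\to_p0.$$

Let $\mathbb F_n$, $\hat F_n$ and $F_0$ be the empirical, fitted and true distribution functions. Both MLEs maximize $\Psi_n(\varphi)=\int\varphi\,d\mathbb F_n-\int e^\varphi$ over their cones. For $\varphi$ concave with domain $[X_{(1)},X_{(n)}]$, and $\Delta=\varphi-\hat\varphi_n$,
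$$\Psi_n(\hat\varphi_n)-\Psi_n(\varphi)=\int\Delta\,d(\hat F_n-\mathbb F_n)+\int(e^\Delta-1-\Delta)\,d\hat F_n.\tag{4.1}$$
The first integral is nonnegative, because $\hat\varphi_n+\Delta$ is concave [8, Theorem 2.2].

*Lower bound.* Let $\phi$ be the rescaled version of the MLE with mode $m+\ell$. It is convex and minimized at $1$. For any fixed $K\ge3$, (4.1) gives
$$x^{-5}\,2\log\lambda_n(m+\ell)\ge(1-o_p(1))\int_{-4}^4\min(|\phi-\zeta|,K)^2.$$
Since $c_*<1$, we may suppose that the integral is at most $1$ and that $|\zeta-g|\le1$. Every subinterval of length $1/4$ then contains a point where $|\phi|\le19$. By convexity, $|\phi-\zeta|$ is bounded on $[-3,3]$ by an absolute constant. Choose $K$ larger than this constant. Lemma 4.1(a) then bounds the integral below by $c_*-o_p(1)$.

*Upper bound.* Let $\phi$ be continuous, equal to $\zeta$ outside $(t_1,t_2)$, constant on $[t_1,1]$ and affine on $[1,t_2]$. The function $\phi_*$ has strictly convex corners at $t_1,1,t_2$, and $\zeta'\to_pg'$ uniformly on $[-3,3]$. So, with probability tending to one, $\phi$ is convex and minimized at $1$.

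Use the corresponding $\varphi$ in (4.1), and multiply by $2n$. The second term becomes $x^5(c_*+o_p(1))$. The function $\Delta$ is supported in a window of length $O(\ell)$ and has total variation $O_p(\ell^2)$. On that window $\hat f_n-f_0=o_p(\ell^2)$, and $n(\mathbb F_n-F_0)$ oscillates by $O_p(\sqrt{n\ell})$. The first term is therefore $o_p(x^5)+O_p(x^{5/2})$. ∎

We now complete the proof of the theorem. If $m_1<m'<m_2$ and $X_{(1)}<m'<X_{(n)}$, then
$$\lambda_n(m')\le\max\{\lambda_n(m_1),\lambda_n(m_2)\}.$$
Indeed, the MLEs with modes $m_1$ and $m_2$ have supergradients $\le0$ and $\ge0$ at $m'$. Some convex combination of their logarithms therefore has mode $m'$, and $\Psi_n$ is concave.

Put $x_\alpha=(d_\alpha/c_*)^{1/5}$ and apply Proposition 4.3 with $x=(1\pm\eta)x_\alpha$. For every $\eta\in(0,1)$,
$$\{m':|m'-m|\le(1-\eta)x_\alpha r_n\}\subset J_{n,\alpha}\subset\{m':|m'-m|\le(1+\eta)x_\alpha r_n\}\tag{4.2}$$
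with probability tending to one as $n\to\infty$ and then $\alpha\to0$. Theorem 1.1 and Proposition 4.2 give
$$x_\alpha^5\sim2\kappa\log(1/\alpha)/c_*,\qquad q_\alpha^5\sim2\log(1/\alpha)/c_*.$$
Hence $x_\alpha/q_\alpha\to\kappa^{1/5}$. ∎

### 4.4. Proof of Theorem 1.4

Take $h$ from Lemma 4.1(b). Put
$$\ell_n=(1+2\eta)x_\alpha r_n,\qquad\Delta_n=-\omega\ell_n^2\,h\big((\cdot-m)/\ell_n\big),\qquad f_n\propto f_0e^{\Delta_n}.$$
On the shrinking support of $\Delta_n$ we have $(\log f_n)''=-\omega(2+h''+o(1))$. This gives log-concavity, the curvature bounds, and $M(f_n)=m+(1+o(1))\ell_n$. By (4.2), for small $\alpha$ the event $\{M(f_n)\notin J_{n,\alpha}\}$ has $f_0$-probability at least $3/4$ for large $n$.

Next, $\sup|\Delta_n|\to0$ and
$$n\operatorname{Var}\Delta_n(X_1)\to\sigma^2=(1+2\eta)^5x_\alpha^5\|h\|^2\le(1+2\eta)^6d_\alpha.$$
By the central limit theorem, the log-likelihood ratio of $f_n^{\otimes n}$ to $f_0^{\otimes n}$ converges under $f_0$ to $N(-\sigma^2/2,\sigma^2)$. This proves contiguity. It also shows that the likelihood ratio exceeds $e^{-\sigma^2/2}$ with limiting probability $1/2$. Intersecting the two events gives
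$$\liminf_n{\Pr}_{f_n}(M(f_n)\notin J_{n,\alpha})\ge\tfrac14\exp\{-(1+2\eta)^6d_\alpha/2\}.$$
Choose $\eta$ with $(1+2\eta)^6\kappa<\kappa+\epsilon$ and apply Theorem 1.1. ∎

## 5. Comparison with Monte Carlo estimates

Theorem 1.1 suggests approximating $d_\alpha$ by $\kappa$ times the corresponding quantile of $\chi_1^2$. The first row below is taken from [6, Table 2].

| $\alpha$ | .25 | .20 | .15 | .10 | .05 | .01 |
|---|---|---|---|---|---|---|
| simulated $d_\alpha$ | .40 | .49 | .61 | .79 | 1.11 | 1.92 |
| $0.283\,\chi^2_{1,\alpha}$ | .37 | .46 | .59 | .77 | 1.09 | 1.88 |

No parameter has been fitted. The theorem guarantees only that $d_\alpha/\chi^2_{1,\alpha}\to\kappa$, so the agreement at ordinary levels is an empirical observation.

## 6. Further problems

We have not found a closed form for $\kappa$, and Theorem 1.1 gives only the leading term of the logarithm of the tail. Theorems 1.3 and 1.4 let $n\to\infty$ first and then $\alpha\to0$. They make no claim at a particular level such as $0.05$. It would also be useful to know whether the exponent in Theorem 1.4 is sharp, and how the tail constant varies among the limits $\mathbb D_k$ proposed in [6] for flatter modes.

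## Appendix A. Proofs for the limit processes

**Lemma A.1.** *Let $\psi\in\mathcal K$ be affine on no half-line, and let $r$ be a locally finite signed measure. Suppose that $\int\eta\,dr\ge0$ for every compactly supported $\eta$ with $\psi+\eta\in\mathcal K$. Then there is a locally Lipschitz $R\ge0$ on $\mathbb R$ with $dR'=r$ that vanishes on the support of $\mu_\psi$. The same holds with $\mathcal K_0,\mathbb R_*,\mu^0_\psi$ in place of $\mathcal K,\mathbb R,\mu_\psi$.*

*Proof.* Write $\mu$ for the relevant measure. In the first case let $V$ be spanned by $1$ and $t$. In the second, let it be spanned by $t$ and the indicators of the two half-lines. Choose a compact interval $I$ such that $V$ embeds in $L^2(I,\mu)$. Take any $R$ with $dR'=r$, and subtract an element of $V$ to make it orthogonal to $V$ in that space.

A compactly supported signed measure $\nu$ that annihilates $V$ is the signed measure $\mu_\eta$, respectively $\mu^0_\eta$, of a compactly supported continuous $\eta$. By (1.1), $\int\eta\,dr=\int R\,d\nu$. So $\int R\,d\nu\ge0$ if in addition $\nu\ge-C\mu$ for some $C$.

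The annihilation condition can be dropped. It can always be arranged by adding $v1_I\mu$ with $v\in V$, and this does not change $\int R\,d\nu$. Now take $\nu=\delta_t$ and $\nu=-\mu|_{[-T,T]}$. ∎

In the next two lemmas $w$ ranges over a bounded subset of $\mathcal W$, and constants depend only on that subset.

**Lemma A.2.** *Let $\psi$ be a fit of either kind, with multiplier $Q$, and let $T\ge C$. Every subinterval of $\pm[T,5T]$ of length $CT^{1/3}$ contains a zero of $Q$. On $[-T,T]$ we have $|\psi|\le CT^2$, $|Q'|\le CT^3$ and $Q\le CT^4$.*

*Proof.* Put $u=\psi-g$. At zeros of $Q$ off the origin, $Q'=0$. Also $Q$ is not positive on a half-line, since (2.1) would then give $Q\sim-t^4/12$. Between two such zeros $s_1<s_2$ we have $\int u\,dQ'=-2\int Q\le0$, so
$$\int_{s_1}^{s_2}u^2\le\int_{s_1}^{s_2}u\,dw\le\sup_{[s_1,s_2]}|w|\,\Big(|u(s_1)|+|u(s_2)|+\int_{s_1}^{s_2}|u'|\Big).\tag{A.1}$$
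If $\psi$ is affine on an interval of length $\ell$, then $u$ is quadratic there and $\int u^2\ge\ell^5/180$. On such an interval the bracket in (A.1) is at most $C\ell^{-1/2}(\int u^2)^{1/2}$. Hence a component $(s_1,s_2)$ of $\{Q>0\}$ whose closure avoids $0$ satisfies
$$(s_2-s_1)^3\le C(1+|s_1|+|s_2|).\tag{A.2}$$

Let $T_0\ge1$ be minimal such that $Q$ has zeros in both $[1,T_0]$ and $[-T_0,-1]$. For $T\ge\max(T_0,C)$, (A.2) provides zeros in each of $\pm[iT,(i+\frac12)T]$, $i=1,\dots,4$. By (2.1), the mean of $u$ between any two of these zeros is bounded. So on each side of $[-T,T]$ there are two points, at least $T/2$ apart, where $|\psi|\le CT^2$. Convexity gives $|u|\le CT^2$ and $|u'|\le CT$ on $[-T,T]$.

If $T_0\ge C$, apply (A.1) between the last zero $\le-1$ and the first zero $\ge1$. This gives $(T_0-1)^5/180\le CT_0^3$, so $T_0$ is bounded. The bounds on $Q'$ and $Q$ follow by integrating (2.1) from a zero on each side. ∎

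The next proof combines the sign argument used for uniqueness in [10] with the cutoff iteration familiar from elliptic equations.

**Lemma A.3.** *Let $\psi_1,\psi_2$ be fits for the same $w$, each of either kind, and let $R=Q_1-Q_2$. For $T\ge C$,*
$$\int_{2T\le|t|\le3T}\{R^2+(R')^2+(\psi_1-\psi_2)^2\}\le C\exp(-T^{2/3}/C).$$

*Proof.* Put $\delta=\psi_1-\psi_2=R''$. For smooth $\xi\ge0$ with compact support away from $0$,
$$\int(\xi R)''\delta=-\int\xi Q_1\,d\psi_2'-\int\xi Q_2\,d\psi_1'\le0.$$
Therefore
$$\int\xi\delta^2\le\int(2|\xi'R'|+|\xi''R|)\,|\delta|.\tag{A.3}$$

Let $\ell=CT^{1/3}$. Every subinterval of $[T,4T]$ of length $\ell$ contains zeros of $Q_1$ and of $Q_2$, and hence a zero of $R$. Every subinterval of length $3\ell$ then contains a zero of $R'$. On any subinterval at least that long, Poincaré's inequality gives $\|R'\|\le C\ell\|\delta\|$ and $\|R\|\le C\ell^2\|\delta\|$.

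Take $\xi=1$ on an interval $I$, with support in its $K\ell$-neighborhood $I^+\subset[T,4T]$. For a large constant $K$, (A.3) gives $\int_I\delta^2\le\frac12\int_{I^+}\delta^2$. Start from $[2T,3T]$, iterate $\lfloor T/(K\ell)\rfloor$ times, and use Lemma A.2. The negative half-line is treated in the same way. ∎

*Proof of Proposition 2.2.* For two fits of the same kind, (1.1) shows that (A.3) also holds with $\xi=\chi_T$. Letting $T\to\infty$ and using Lemma A.3 proves uniqueness. For $w=w_h$, the two $L^2$ projections exist, and they are fits by Lemma A.1.

Suppose that $w_n\to w$ and that $w_n$ has a fit $\psi_n$ of a given kind. By Lemma A.2 and (2.1), the functions $\psi_n,Q_n,Q_n'$ converge locally uniformly along a subsequence. If the limit has $Q(t)>0$, then for large $n$ the measure associated with $\psi_n$ vanishes on a fixed neighborhood of $t$. So the limit is a fit for $w$. Density of the $w_h$ now gives existence, and uniqueness gives continuity.

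By Lemmas A.2 and A.3, the tails of the integral defining $D$ are uniformly small on bounded sets. So $D$ is finite and continuous.

Finally let $w=w_h$, with fits $\psi,\psi^0$ and multipliers $Q,P$. The integrand on the right of (2.2) exceeds that of $D$ by $2(\psi^0P''-\psi Q'')$. Since $\int(\chi_TQ)''\psi=\int(\chi_TP)''\psi^0=0$,
$$\int\chi_T(\psi^0P''-\psi Q'')=\int(2\chi_T'Q'+\chi_T''Q)\psi-\int(2\chi_T'P'+\chi_T''P)\psi^0.$$
The right side tends to zero by Lemmas A.2 and A.3. ∎

## Appendix B. Evaluation of $\kappa$: proof of Proposition 3.3

### B.1. The extremal functions

We study (3.1) together with a relaxation. Put $\psi^{[1]}=\psi$. Let $\psi^{[0]}$ equal $\psi$ on $[0,\infty)$ and continue affinely to the left with slope $\psi'(0+)$. For $\theta\in\{0,1\}$, let $\kappa_\theta$ be the value of (3.1) with numerator $2B(P,\psi^{[\theta]})$ and the same denominator. Then $\kappa=\kappa_1\le\kappa_0$. For compactly supported $P$,
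$$B(P,\psi^{[\theta]})=\int V\psi',\qquad V=P'\,(1_{t>0}+\theta1_{t<0}).\tag{B.1}$$

*Existence.* The map $(P,\psi)\mapsto(c^{-4}P(c\,\cdot),c^{-2}\psi(c\,\cdot))$ multiplies numerator and denominator by $c^{-5}$. So there is a maximizing sequence with denominator $1$. Along a subsequence, $P_n$, $P_n'$ and the convex functions $\psi_n$ converge locally uniformly.

The denominator is lower semicontinuous. The numerator is upper semicontinuous, since it is the decreasing limit of $2B(\chi_TP,\psi^{[\theta]})$ and these are continuous by (B.1). Hence $k=\kappa_\theta$ is finite and is attained at some $(P,\psi)$. Necessarily $\psi'(0+)<0$. Write $u=\psi-g$.

The pair maximizes $2B(P,\psi^{[\theta]})-k\{E(P)+\|u\|^2\}$. So $P$ is given by Lemma 3.1, applied to $\psi^{[\theta]}$ with $c=k$. In particular,
$$kP'''=-\psi'-2kt\quad\text{on }(0,b).\tag{B.2}$$
If $\theta=0$, then also
$$P(t)=-t(t+a)^3/12\quad\text{on }[-a,0-].\tag{B.3}$$
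Varying $\psi$ and using Lemma A.1 gives $Q\ge0$ on $\mathbb R$ that vanishes on the support of $\mu_\psi$ and satisfies
$$dQ'=u\,dt+k^{-1}dV.\tag{B.4}$$

*The bound $k\le1$.* This is known for $\theta=1$. For $\theta=0$, integration by parts and (B.3) bound the numerator by
$$a^3u(0)/6+\int_0^\infty\{(P'')^2+u^2\}.$$
If $u(0)=\gamma^2$ with $\gamma>0$, then $u\ge\gamma^2-t^2$ on the negative half-line. Young's inequality gives
$$\frac{a^3\gamma^2}6\le\frac{a^5}{40}+\frac{8\gamma^5}{15}\le\int_{-\infty}^0\{(P'')^2+u^2\},$$
because $\int_{-a}^0(P'')^2=a^5/30$. So $k\le1$ in both cases.

*The set $\{Q>0\}$.* The derivative $Q'$ is continuous, except for a downward jump at $0$ when $\theta=0$. That jump forces $Q(0)>0$. So $Q'=0$ at every zero of $Q$.

On $\{Q>0\}\setminus\{-a,0,b\}$ we have $Q^{(4)}\le-2$. By (∗), each component of $\{Q>0\}$ is bounded and contains one of $-a,0,b$. If $\theta=0$, it contains $0$ or $b$.

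On $(0,b)$, and also on $(-a,0)$ if $\theta=1$,
$$Q^{(4)}=(1-k^{-2})\psi''-2-2/k<0.$$
Thus $Q$ vanishes on no subinterval there. By (B.4), $u=0$ outside the closure of $\{Q>0\}$.

For $\theta=1$ this proves the stated form of $\psi$ and $P$. Hence $\kappa$ is the maximum of (3.1) over piecewise polynomials with a fixed number of pieces and fixed degrees. That problem is semialgebraic over $\mathbb Q$ in the breakpoints and coefficients. By the Tarski–Seidenberg theorem, $\kappa$ is algebraic.

### B.2. The equations of the relaxed problem

Now let $\theta=0$ and $k=\kappa_0$. By (B.4), $\int u=0$. If $\{Q>0\}$ had one component, $u$ would be a concave parabola on it, vanishing at both ends, and then $\int u>0$. So there are two components, and they share an endpoint in $(0,b)$.

Rescale so that the components are $(1-L,1)$ and $(1,1+\ell)$. Write $b=1+\beta$, so that $0<\beta<\ell$. Put
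$$v=-u(1),\qquad N=P(1)>0,\qquad A=-P'(1),\qquad y=P''(1),$$
$$\rho=\ell/L,\qquad x=\rho(1-\rho),\qquad z=\rho^2(2-2\rho-\rho^2).$$

With $\tau=|t-1|$, we have $u=(L-\tau)(\tau-v/L)$ on the first component and $u=(\ell-\tau)(\tau-v/\ell)$ on the second. On each component $dQ'$ annihilates $1$ and $\tau$. Therefore
$$\frac Ak=\frac{L^3}6-\frac{Lv}2=\frac{\ell v}2-\frac{\ell^3}6,\qquad\frac Nk=\frac{\ell^2v}6-\frac{\ell^4}{12},\qquad\frac{P(0+)-N}k=\frac{L^4}{12}-\frac{L^2v}6.\tag{B.5}$$
Solving,
$$v=\frac{(1-x)L^2}3,\quad A=\frac{kxL^3}6,\quad N=\frac{kzL^4}{36},\quad P(0+)-N=\frac{k(1+2x)L^4}{36}.\tag{B.6}$$
Since $N>0$, we have $\rho<\sqrt3-1$ and $0<x\le1/4$.

On $[1,b]$ we have $P''=(\beta-\tau)(\tau+y/\beta)$. Integration and (B.2) give
$$A=\frac{y\beta}2+\frac{\beta^3}6,\qquad N=\frac{y\beta^2}6+\frac{\beta^4}{12},\qquad k\Big(\frac y\beta-\beta\Big)=\ell+\frac v\ell+2+2k.\tag{B.7}$$
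In particular $y>0$.

On the second component $u'$ is affine, so $\int Q''u'=0$ there. This says that $\int_1^bP''u'=kv^2/2$. Multiplying (B.2) by $P''$ and integrating over $[1,b]$ now gives $k(y^2-v^2)=4(1+k)(A+N)$. That is,
$$y^2=\tfrac19\{(1-x)^2+(1+k)z\}L^4+\tfrac23(1+k)xL^3.\tag{B.8}$$

On $[0+,1]$, (B.2) and (B.3) give
$$P(t)=P(0+)-\frac{a^3t}{12}-\frac{a^2t^2}4+\frac{St^3}6-\frac{t^4}{12},\qquad kS=L+\frac vL-2.$$
Thus $36(P(0+)-N)-12A=2a^3+3a^2-1$ and $S=1+a^2/2+y$. By (B.6), these relations become
$$(a+1)^2(2a-1)=kL^3\{(1+2x)L-2x\},\tag{B.9}$$
$$G(k,\rho,L)\equiv k\Big(1+\frac{a^2}2+y\Big)-\frac{(4-x)L}3+2=0.\tag{B.10}$$
We regard $G$ as an explicit function of $(k,\rho,L)$, with $y>0$ and $a>1/2$ defined by (B.8) and (B.9). Equation (B.10) forces $L>3/2$.

### B.3. The upper bound

**Step 1: $k<1/2$ and $\rho>1/2$.** Suppose that $k\ge1/2$. Then (B.9) gives $2a^3+3a^2\ge L^4/2\ge L^3/4+3L^2/4$, so $a\ge L/2$. Also $y\ge v\ge L^2/4$. Hence
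$$G\ge3L^2/16-4L/3+5/2>0,$$
a contradiction.

Next, (B.5) and (B.7) give
$$\frac{k\ell v}2>A>\frac{y\beta}2>\frac{\beta^2v}{2k\ell}.$$
So $\beta<k\ell<\ell/2$, and $N\le\beta A/2<\ell A/4$. By (B.6) this means $(2\rho-1)(\rho+1)>0$.

From (B.7) we also get $e\equiv\beta^2/y<1/3$, and hence
$$\frac{Ny}{A^2}=\frac23\,\frac{1+e/2}{(1+e/3)^2}\ge0.63.$$
Equivalently,
$$z\,\frac{y}{kL^2}\ge0.63\,x^2.\tag{B.11}$$

**Step 2: the shape of $G$.** Let $\rho\in[1/2,\sqrt3-1]$ and $L\ge3/2$. Clearly $G$ increases with $k$. The three functions
$$x,\qquad z,\qquad(1-x)^2+z=1-2\rho+5\rho^2-4\rho^3$$
have derivatives $1-2\rho$, $2\rho(2+\rho)(1-2\rho)$ and $2(1-2\rho)(3\rho-1)$. So they decrease with $\rho$, and therefore $y$, $a$ and $G$ do too.

Moreover $G$ is convex in $L$. Indeed, $y$ is the Euclidean norm of a vector with nonnegative convex coordinates. In (B.9), the cube root of the left side is increasing and concave in $a$. The cube root of the right side is a multiple of $L(L-c)^{1/3}$ with $0<c\le1/3$, which is convex for $L\ge3c/2$. So $a$ and $a^2$ are convex in $L$.

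**Step 3: five evaluations.** For $k=0.284$, equations (B.8)–(B.10) give the following values, each to within $10^{-5}$.

| $\rho$ | $L$ | $a$ | $y$ | $G$ |
|---|---|---|---|---|
| $\sqrt3-1$ | 2.80 | 1.84772 | 2.84586 | 0.02676 |
| $\sqrt3-1$ | 2.90 | 1.95036 | 3.02872 | 0.00726 |
| 0.722 | 3.10 | 2.16507 | 3.45144 | 0.00391 |
| 0.722 | 3.15 | 2.21896 | 3.55150 | 0.00256 |
| 0.722 | 3.20 | 2.27326 | 3.65293 | 0.00268 |

Suppose that $\kappa_0\ge0.284$. By (B.10) and Step 2,
$$G(0.284,\rho',L)\le0\quad\text{for all }\rho'\in[\rho,\sqrt3-1].\tag{B.12}$$
The first two rows and convexity therefore force $L>2.8$.

Suppose also that $\rho\ge0.722$. Then $z<0.0181$ and $x>0.196$. By (B.8), $y/(kL^2)$ decreases in each of $k,\rho,L$, and its value at $(0.284,0.722,2.8)$ is below $1.3$. The left side of (B.11) is then below $0.0236$, while the right side exceeds $0.0242$. So $\rho<0.722$.

Among the last three rows, the middle value of $G$ is the smallest. By convexity, for every $L\ge3/2$,
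$$G(0.284,0.722,L)\ge2(0.00255)-0.00392>0.$$
This contradicts (B.12). Hence $\kappa\le\kappa_0<0.284$.

### B.4. The lower bound

Let $\psi$ equal $g$ outside $(-9/4,10/3)$ and be affine on $[-9/4,1]$ and $[1,10/3]$, with $\psi(1)=-1.8$. The two slopes are $-549/260$ and $83/15$, so $\psi$ is convex. A segment of length $s$ contributes $s^5/30-s^3v/6+sv^2/3$ to $\|\psi-g\|^2$, where $v=2.8$. The total is less than $7.0348$.

Let $P$ vanish outside $[-9/4,1.18]$. On each of the three intervals below, let it be the quartic with $P^{(4)}=-2$ and the stated end data.

| interval | $(P,P')$ at left end | $(P,P')$ at right end | contribution to $E(P)$ |
|---|---|---|---|
| $[-9/4,0-]$ | $(0,0)$ | $(0,-1.04)$ | $<3.3575$ |
| $[0+,1]$ | $(1.24,-1.04)$ | $(0.02,-0.33)$ | $<6.2166$ |
| $[1,1.18]$ | $(0.02,-0.33)$ | $(0,0)$ | $<0.8023$ |

For an interval of length $s$ with end data $(p_0,d_0)$ and $(p_1,d_1)$, the contribution is
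$$\frac{(d_1-d_0)^2}s+\frac{12}{s^3}\Big(p_1-p_0-s\,\frac{d_0+d_1}2\Big)^2+2s(p_0+p_1)-\frac{s^2(d_1-d_0)}3-\frac{s^5}{180}.$$

On the first interval, $P=-t(t+9/4)^2\{1.04(4/9)^2+t/12\}\ge0$. On the second, $P'''=7.42-2t>0$, so $P'$ is convex and negative, and $P\ge0.02$. On the third, $P/(1.18-t)^2$ is a concave quadratic that is positive at both ends. Thus $P\in\mathcal A$.

Finally,
$$B(P,\psi)=1.22\cdot\frac{549}{260}-0.02\cdot\frac{83}{15}>2.4654.$$
Therefore $\kappa>4.9308/17.4112>0.283$. ∎
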